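# A Polynomial-Time Approximation Scheme for Lot Sizing and Maintenance Planning on Identical Machines with Joint Setups and Time-Invariant Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrated lot sizing and maintenance planning on any number of identical machines. The capacity of a machine is an arbitrary non-increasing function of the time since its last maintenance. Exact dynamic programming stores one maintenance date per machine, which gives exponentially many states. We prove that, when maintenance costs vary by a bounded factor $\rho$, a logarithmic number of bits suffices: every maintenance plan is dominated by a path in a network of polynomial size, at $1+\varepsilon$ times its cost and with no loss of capacity. This yields a polynomial-time approximation scheme for any number of items, provided that setup costs are not item-specific and that holding costs rank the items in the same order in every period. For unbounded $\rho$ the scheme is quasi-polynomial, and we show that the exponent of any such network must grow like $\log\rho$.

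**Keywords:** lot sizing, preventive maintenance, parallel machines, capacity degradation, approximation scheme, network reformulation

## 1. Introduction

When machines degrade, the capacity available for production depends on past maintenance decisions. An integrated model therefore has to carry part of the maintenance history from one period to the next. Dansou et al. [7] do this for a single machine, with variables that identify the last maintenance period. These variables express exponential, linear and step ("Dirac") degradation in one model, and the resulting linear relaxation matches the Dantzig-Wolfe bound.

The purpose of this paper is to determine how much history is needed when a plant has $P$ machines. Over $T$ periods there are $\binom{T+P-1}{P}$ possible lists of last maintenance dates. The dates cannot simply be rounded. Capacities are hard constraints and may drop sharply at any age, so an error of one period can make a plan infeasible. Techniques from data streams reduce the history to a squared logarithmic number of bits, which still leaves superpolynomially many states.

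We make three contributions. Let $\rho$ be the ratio of the largest to the smallest maintenance cost.

1. We construct a network of size $(2PT)^{O(\varepsilon^{-3}\log 2\rho)}$ whose paths dominate all maintenance plans, within a factor $1+\varepsilon$ in cost (Theorem 1). The same network serves all demands and all non-increasing degradation functions.
2. We derive a polynomial-time approximation scheme (PTAS) for bounded $\rho$, joint setups and ranked holding costs (Theorem 2). The number of machines, the number of items and the degradation function are part of the input. Time-invariant costs satisfy both cost assumptions.
3. We prove that the factor $\log\rho$ in the size of the network is necessary (Proposition 1).

Section 2 reviews related work. Section 3 defines the problem and its network reformulation. Section 4 builds the network, Section 5 gives the approximation scheme, and Section 6 concludes.

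## 2. Literature review

### 2.1. Maintenance and lot sizing

Integrated problems are mostly solved by mixed-integer programming or by heuristics. Shamsaei and Van Vyve [14] and Dansou et al. [7] develop formulations with degrading capacity, and Aghezzaf and Najid [1] use Lagrangian relaxation. To our knowledge, no approximation scheme is known for arbitrarily many machines, even under exponential or linear degradation.

### 2.2. Approximation algorithms

When capacities are given, the single-item problem has a fully polynomial scheme (van Hoesel and Wagelmans [15]). For several items with joint setups and general holding costs, Levi et al. [10] obtain a factor 2 with equal capacities, and Li [11] obtains a factor 10 with arbitrary capacities. Ranked holding costs are studied by Anily et al. [2] and Even et al. [9].

The closest results in which capacity is a decision concern calibration scheduling, introduced by Bender et al. [4]. There, a machine has capacity one for a fixed time after each calibration and zero afterwards, and unit jobs have time windows. Chen et al. [5] give a PTAS for this problem. On an explicitly listed horizon, it is a special case of ours with a single-step degradation function. Table 1 summarizes these results.

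*Table 1: Results with capacity determined by maintenance*

| Reference | Machines | Degradation | Setup costs | Guarantee |
|---|---|---|---|---|
| Dansou et al. [7] | One | Exponential, linear, step | Item-specific | LP bound equals Dantzig-Wolfe bound |
| Bender et al. [4] | Any number | Step from 1 to 0 | None | Factor 2 |
| Chen et al. [5] | Any number | Step from 1 to 0 | None | PTAS |
| This paper | Any number | Any non-increasing | Joint | PTAS (bounded $\rho$, ranked holding costs) |

### 2.3. Compressed histories

Grouping past events into blocks that grow with their age is the exponential histogram of Datar et al. [8]. Cohen and Strauss [6] apply it to general decay functions. It uses a squared logarithmic number of bits, which is optimal in the streaming model [8]. We start from this idea and save a logarithmic factor. This is possible because a planner, unlike a streaming algorithm, may insert a few additional events.

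We also use systematic sampling (Madow [12]), shifted dyadic grids (see Mei [13]), and an interval decomposition of the kind found in Baptiste [3] and Even et al. [9].

## 3. The integrated problem on identical machines

### 3.1. Problem description

There are $T$ periods, $m$ items and $P$ identical machines, all new in period 1. A machine last maintained in period $s$ has capacity $g(t-s)$ in period $t\ge s$. The function $g$ is non-increasing and is given as a table. Maintaining one machine in period $t$ costs $mc_t>0$ and takes no time. We put $\rho=\max_t mc_t/\min_t mc_t$.

Running $y$ machines in period $t$ incurs a joint setup cost $sc_t(y)$, listed for $0\le y\le P$. Total production is limited by the total capacity of the running machines. The demand $d_{it}$ for item $i$ must be met on time, starting from zero inventory. A unit of item $i$ in stock at the end of period $t$ costs $hc_{it}$.

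Holding costs are *ranked* if $hc_{1t}\ge\dots\ge hc_{mt}$ for every $t$. Time-invariant holding costs are ranked after renumbering the items.

All data are non-negative integers, and the instance is assumed feasible. Logarithms are in base 2. For a sequence $z$ we write $z[s,t]=z_s+\dots+z_t$.

### 3.2. Mathematical formulation

A *maintenance plan* is a vector $z\in\{0,\dots,P\}^T$, where $z_t$ is the number of operations in period $t$. For $1\le r\le P$, let
$$\ell_t(r)=\max\{s\le t: z[s,t]\ge r\},$$
with $\ell_t(r)=1$ if this set is empty.

**Lemma 1.** *For any assignment of the operations to machines, the $r$-th youngest machine in period $t$ has age at least $t-\ell_t(r)$. Assigning the operations in cyclic order gives equality for all $t$ and $r$.*

*Proof.* If that machine was last maintained in period $s>1$, then $r$ machines were maintained in $[s,t]$, so $s\le\ell_t(r)$. In cyclic order, the last $r\le P$ operations are on distinct machines. □

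The cyclic order is the oldest-first rule of Algorithm 3 in [7]. With production quantities $x$ and inventories $q$, the problem is

$$\min\ \sum_t mc_tz_t+\sum_t sc_t(y_t)+\sum_{i,t}hc_{it}q_{it}\tag{1}$$
$$\text{s.t.}\quad q_{i,t-1}+x_{it}=d_{it}+q_{it}\qquad\forall\, i,t\tag{2}$$
$$\sum_i x_{it}\le\sum_{r=1}^{y_t}g\big(t-\ell_t(r)\big)\qquad\forall\, t\tag{3}$$
$$x,q\ge0,\quad q_{i0}=0,\quad y_t,z_t\in\{0,\dots,P\}.\tag{4}$$

### 3.3. Network reformulation

A *record* $R$ for period $t$ places non-negative rational masses on the periods $1,\dots,t$. We write $R(s)$ for the mass on periods $s$ and later. The record promises that at least $\lfloor R(s)\rfloor$ operations took place in $[s,t]$. Accordingly, let $\ell_R(r)=\max\{s\le t:R(s)\ge r\}$, again with default value 1.

A *record network* has a finite set $\mathcal R_t$ of records in each layer $t=1,\dots,T$. Layer 0 contains only the zero record. Every $R\in\mathcal R_{t-1}$ is joined to every $R'\in\mathcal R_t$ by an arc of cost $mc_t\,\zeta(R,R')$, where
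$$\zeta(R,R')=\max_{s\le t}\big(R'(s)-R(s)\big).$$
This quantity is non-negative because $R(t)=0$. A path $R_0,\dots,R_T$ *covers* a plan $z$ if $R_t(s)\ge z[s,t]$ for all $s\le t$.

**Lemma 2.** *From any path one can compute, in polynomial time, a maintenance plan that costs no more than the path and satisfies $\ell_t(r)\ge\ell_{R_t}(r)$ for all $t$ and all $r\le P$.*

*Proof.* Put $\zeta_t=\zeta(R_{t-1},R_t)$. Since $R_{s-1}(s)=0$, telescoping gives
$$R_t(s)\le\zeta[s,t].\tag{5}$$
For $U$ uniform in $[0,1)$, let $z_t=\lfloor\zeta[1,t]+U\rfloor-\lfloor\zeta[1,t-1]+U\rfloor$. Then $z_t$ has mean $\zeta_t$, and $z[s,t]\ge\lfloor R_t(s)\rfloor$ for every $U$. There are at most $T+1$ outcomes, and we take the cheapest. Capping each $z_t$ at $P$ changes no $\ell_t(r)$. □

Our main result is a converse for a small network.

**Theorem 1.** *Given $T$, $P$, $\rho\ge1$ and $\varepsilon\in(0,1]$, one can construct in time $(2PT)^{O(\varepsilon^{-3}\log2\rho)}$ a record network with the following property. For all maintenance costs of ratio at most $\rho$, every maintenance plan is covered by a path costing at most $1+\varepsilon$ times as much.*

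*For costs of unrestricted ratio, such a network can be constructed in time $(2PT)^{O(\varepsilon^{-1}\log2T)}$.*

*Proof.* See Section 4. □

For constant $\varepsilon$, the dependence on $\rho$ cannot be improved.

**Proposition 1.** *Let $P=\rho=4^{k-1}$ and let $T$ be a multiple of $k$. Every record network having the property of Theorem 1 with $\varepsilon=1/4$ satisfies $|\mathcal R_T|\ge\big(T/(4k)\big)^{k/2}$.*

*Proof.* See Appendix B. □

## 4. Building the network

We fix a plan $z$ and construct a covering path whose records have short binary codes. The network then consists of all records with short codes. The zero plan is covered by zero records, so assume $z\ne0$. Put
$$h=2+\lceil6/\varepsilon\rceil,\qquad\omega=\frac h{h-2}\le1+\frac\varepsilon3,\qquad\eta=\frac\varepsilon{30\rho},\qquad\lambda=\log(T+1).$$

### 4.1. Cells and marks

List the dates of the operations in non-decreasing order. Append dummy operations with date $T+1$ until the length $N$ of the list is a power of two. We obtain $\tau_1\le\dots\le\tau_N$, with $N<2z[1,T]\le2PT$.

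A *cell* is a dyadic interval $(j2^k,(j+1)2^k]\subseteq(0,N]$ with $k\ge0$. We identify it with the set of indices it contains. The cells form a binary tree. Let $a(Q)$ and $b(Q)$ be the first and last dates in a cell $Q$, and put
$$v(Q)=\lfloor\log(b(Q)-a(Q)+1)\rfloor,\qquad\Delta(Q)=v(\widehat Q)-v(Q),$$
where $\widehat Q$ is the parent of $Q$. For the root, put $\Delta=0$. Then $\Delta\ge0$, and telescoping gives, for every index $n$,
$$\sum_{Q\ni n}\Delta(Q)\le\lambda.\tag{6}$$

Write $\lfloor b\rfloor_v$ and $\lceil b\rceil_v$ for $b$ rounded down and up to a multiple of $2^v$. The date $\lfloor b(Q)\rfloor_{v(Q)}$ lies in $[a(Q),b(Q)]$. Given the corresponding date of the parent, it can be described with $O(1+\Delta(Q))$ bits.

The *shadow* $Q^+$ is the interval $Q$ extended to the right by $(2h+1)|Q|$. After $n$ operations, we will describe only cells whose shadow contains $n$. By (6), this takes $O(h\log2PT)$ bits on average over $n$. A polynomial network, however, requires a bound for every $n$.

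We obtain one by repeating the operations of a few cells at later dates that are easier to describe. Repeating a cell about $\mu$ times divides its description length by $\mu$. The next lemma shows that few repetitions are needed.

**Lemma 3.** *There are integers $\mu(Q)\ge1$, equal to 1 when $\Delta(Q)=0$, such that*
$$\sum_{Q:\,\mu(Q)\ge2}\mu(Q)|Q|\le\eta N\tag{7}$$
*and, for every index $n$,*
$$\sum_{Q:\,n\in Q^+}\frac{\Delta(Q)}{\mu(Q)}=O\big(\lambda\,h^2\log h\,\log(h/\eta)\big).\tag{8}$$

*Proof.* See Appendix A. □

Call $Q$ *marked* if $\mu(Q)\ge2$. For a marked cell and $0\le i\le\mu(Q)$, put
$$v_i=v(Q)+\lfloor i\Delta(Q)/\mu(Q)\rfloor,\qquad\theta_i=\lceil b(Q)\rceil_{v_i}.$$
The dates $\theta_i$ are non-decreasing. A cell is *renewed* in period $t$ if it is marked and $\theta_0\le t$. Its *stage* is then the largest $i$ with $\theta_i\le t$. The *anchor* of a cell in period $t$ is
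$$\kappa_t(Q)=\begin{cases}\theta_i&\text{if }Q\text{ is renewed and has stage }i,\\ \lfloor b(Q)\rfloor_{v(Q)}&\text{otherwise.}\end{cases}$$
In both cases,
$$\kappa_t(Q)\ge\lfloor b(Q)\rfloor_{v(Q)}\ge a(Q).\tag{9}$$

### 4.2. The records

Fix a period $t$ and let $n=z[1,t]$. A cell $Q$ is

- *complete* if $\max Q\le n$, or equivalently $b(Q)\le t$;
- *old* if $n-\max Q\ge h|Q|$;
- *eligible* if it is old, renewed, or a complete singleton.

Eligible cells are complete, and complete cells have anchors in $[1,t]$. The maximal eligible cells are called *parts*. They partition $\{1,\dots,n\}$. A cell that becomes eligible stays eligible, so the part containing a given index can only grow with time.

Each part receives a *position*. A part that is renewed or a singleton uses its own anchor. Every other part is old, and it *borrows* the anchor of the preceding part, or the date 1 if there is none. Let $p_t(j)$ be the position of the part containing index $j$. The record $R_t$ places mass $\omega$ at $p_t(j)$ for each $j\le n$.

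**Lemma 4.** *The path $R_0,\dots,R_T$ covers $z$.*

*Proof.* Let $r=z[s,t]\ge1$. The operations in $[s,t]$ have indices $j,\dots,n$, where $j=n-r+1$.

Suppose that one of them lies in a part $Q$ with position less than $s$. A part using its own anchor has position at least $b(Q)\ge s$, so $Q$ borrows. If $Q$ has no predecessor, it contains $j$. If it has a predecessor $Q^-$, then $a(Q^-)<s$ by (9), so $j\in Q^-\cup Q$.

Thus $Q$ is the part containing $j$ or the next one. Since $Q$ is old and $\max Q\ge j$, we have $|Q|<r/h$. Hence $R_t(s)\ge\omega(r-2r/h)=r$. □

### 4.3. Cost of the path

**Lemma 5.** *The path costs at most $(1+\varepsilon)\sum_t mc_tz_t$.*

*Proof.* Say that an index $j\le z[1,t-1]$ *rises* in period $t$ if $p_t(j)>p_{t-1}(j)$. Let $f_t$ be the number of such indices. Only new and rising indices can make $R_t(s)$ exceed $R_{t-1}(s)$, so
$$\zeta(R_{t-1},R_t)\le\omega(z_t+f_t).\tag{10}$$

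We first show that an index can rise only to the anchor of a renewed part. Let $Q$ be the part of $j$ in period $t$. If $Q$ is a singleton that is not renewed, its position is still $\tau_j$. If $Q$ borrows and has no predecessor, its position is 1. In neither case does $j$ rise.

It remains to consider a part $Q$ that borrows from a part $M$ that is not renewed. Then
$$p_t(j)=\lfloor b(M)\rfloor_{v(M)}\le a(Q).$$
In period $t-1$, index $j$ used the anchor of a part $S$, which was its own part or the preceding one. If $S\subseteq Q$, that anchor is at least $a(Q)$ by (9). Otherwise $S\subseteq M$ and $\max S=\max M$, so $b(S)=b(M)$ and $v(S)\le v(M)$. Then (9) gives $p_{t-1}(j)\ge\lfloor b(M)\rfloor_{v(M)}$. Again $j$ does not rise.

Now charge each rise to the triple $(Q,M,i)$, where $Q$ is the part of the index, $M$ is the renewed part whose anchor it uses, and $i$ is the stage of $M$. Being a part, having a given stage, and not being renewed each hold during an interval of periods. So each triple is in force during an interval of periods. It can be charged only in the first of them, and at most $|Q|$ times.

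Fix $M$ and $i$. Either $Q=M$, or $Q$ is an old cell starting immediately after $M$. In the second case, the cell of size $|Q|$ just before $Q$ is also old, so it lies in $M$ and $|Q|\le|M|$. The cells of this second kind have distinct sizes, which are powers of two and therefore sum to less than $2|M|$. By (7),
$$\sum_tf_t\le\sum_{M\text{ marked}}3(\mu(M)+1)|M|\le5\eta N\le10\eta\,z[1,T].$$
By (10), the path costs at most $\omega(1+10\eta\rho)\le(1+\varepsilon/3)^2\le1+\varepsilon$ times the cost of $z$. □

### 4.4. Encoding the records

**Lemma 6.** *Given $t$ and $h$, the record $R_t$ can be decoded in polynomial time from $O(\varepsilon^{-3}\log2\rho\,\log2PT)$ bits, by a decoder that does not depend on $z$.*

*Proof.* Assume $n=z[1,t]\ge1$. Let $\mathcal D$ be the tree formed by the parts and their ancestors. Its leaves are the parts. Its other cells are not eligible, and in particular not renewed.

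The incomplete cells of $\mathcal D$ all contain $n$, so their values $\Delta$ sum to at most $\lambda$ by (6). A complete non-root cell $Q\in\mathcal D$ has a parent that is not old. Hence
$$\max Q\le n<\max\widehat Q+2h|Q|\le\max Q+(2h+1)|Q|,$$
so $n\in Q^+$. It follows that $|\mathcal D|=O(h\log2N)$ and that (8) applies to the complete cells of $\mathcal D$.

The code has three sections. Integers are written in a self-delimiting binary code unless stated otherwise.

*(a) The tree.* We give $\log N$, the shape of $\mathcal D$, and one bit per part indicating whether it is renewed. This takes $O(|\mathcal D|+\log 2N)$ bits.

*(b) Approximate ages.* For $Q\in\mathcal D$, let $w(Q)=\lfloor\log(t-a(Q)+1)\rfloor$. When the cells are sorted by their first index, these integers are non-increasing and lie in $[0,\lambda]$. Writing the first one and the successive differences in unary takes $O(|\mathcal D|+\lambda)$ bits.

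*(c) Anchors.* From the root downwards, we give $\kappa=\kappa_t(Q)$ and an exponent $u$ such that $2^u$ divides $\kappa$. Whenever $Q$ is not renewed, we will have $u=v(Q)$. The decoder therefore knows $v(\widehat Q)$ and $\kappa_t(\widehat Q)$ when it reaches $Q$. The root takes $O(\lambda)$ bits. For every other cell, a flag selects one of three cases.

1. *$Q$ is unmarked or incomplete.* Take $u=v(Q)$, and give $\Delta(Q)$ and the integer $(\kappa-\kappa_t(\widehat Q))/2^u$. Both anchors lie in $[a(\widehat Q),b(\widehat Q)]$, so this integer has absolute value less than $2^{\Delta(Q)+1}$. This takes $O(1+\Delta(Q))$ bits.

2. *$Q$ is renewed and has stage $\mu(Q)$.* Take $u=v(\widehat Q)$. Then $(\kappa-\kappa_t(\widehat Q))/2^u$ is an integer of absolute value at most 3. This takes $O(1)$ bits.

3. *$Q$ is marked and complete, and $t<\theta_{\mu(Q)}$.* We describe the anchor relative to $t$. Let $i$ be the least index with $\theta_i>t$, and put $v_{-1}=v(Q)$. Then $2^{v_{i-1}}$ divides $\kappa$. Moreover,
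$$t-a(Q)+1<2^{v_i}+2^{v(Q)+1}<2^{v_i+2},$$
so $w(Q)\le v_i+1$. Take $u=\min\{w(Q),v_{i-1}\}$. If $Q$ is not renewed, then $i=0$ and $u=v(Q)$, because $t\ge b(Q)$ implies $w(Q)\ge v(Q)$. We give
$$w(Q)-u\le\Delta(Q)/\mu(Q)+2$$
and the integer $(\lfloor t\rfloor_u-\kappa)/2^u$. Since $\kappa\in[a(Q),t]$, this integer lies in $[0,2^{w(Q)-u+1})$. This takes $O(1+\Delta(Q)/\mu(Q))$ bits.

The tree and the anchors determine $R_t$. By (6) and (8), the total length is
$$O\big(h\log2N+\lambda h^2\log h\,\log(h/\eta)\big)=O(\varepsilon^{-3}\log2\rho\,\log2PT).\qquad\square$$

*Proof of Theorem 1.* For each $t$, run the decoder on all bit strings up to the length given by Lemma 6. Discard strings that are malformed or that describe values outside the ranges above. Let $\mathcal R_t$ consist of the remaining outputs and the zero record. Lemmas 4–6 prove the first statement.

For the second statement, take $\mu\equiv1$ in place of Lemma 3. No index ever rises, so (10) bounds the cost factor by $\omega$ for all maintenance costs. Each cell of $\mathcal D$ takes $O(\lambda)$ bits, and the codes have length $O(h\lambda\log2N)$. □

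## 5. Solving the integrated problem

It remains to optimize production together with a path. Consider a layered network with a source in layer 0, non-negative rational arc costs, and a non-negative integer capacity at each node of layers $1,\dots,T$. A *solution* consists of a path and a production plan that meets the demands within the capacities along the path. Its cost is the path cost plus the holding cost.

**Proposition 2.** *With ranked holding costs, a solution within a factor $1+\varepsilon$ of the optimum can be computed in time polynomial in the size of the network, the size of the data and $1/\varepsilon$.*

*Proof.* See Appendix C. □

**Theorem 2.** *Suppose that holding costs are ranked, and let $\varepsilon\in(0,1]$. For any number of items and identical machines and any non-increasing degradation function, a feasible solution of (1)–(4) within a factor $1+\varepsilon$ of the optimum can be computed in time*
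$$(2PT)^{O(\min\{\varepsilon^{-3}\log2\rho,\ \varepsilon^{-1}\log2T\})}$$
*times a polynomial in the input size. In particular, the problem has a PTAS when $\rho$ is bounded.*

*Proof.* Take the network of Theorem 1 that has the smaller time bound. Replace each $R\in\mathcal R_t$ by nodes $(R,y)$ for $0\le y\le P$. Give $(R,y)$ the capacity $\sum_{r\le y}g(t-\ell_R(r))$, and add $sc_t(y)$ to the cost of its incoming arcs.

Consider an optimal solution of (1)–(4), and the path covering its plan given by Theorem 1. Covering implies $\ell_{R_t}(r)\ge\ell_t(r)$. Since $g$ is non-increasing, the same values $y_t$ and the same production plan are feasible in the network. The network optimum is therefore at most $1+\varepsilon$ times the true optimum.

Conversely, Lemma 2 converts any network solution into a feasible solution of (1)–(4) of no greater cost. Proposition 2 thus gives a factor $(1+\varepsilon)^2$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

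Theorem 1 makes no assumption on production. It therefore also applies to the item-specific setups of [7] when there are few items.

**Corollary 1.** *Suppose that the number of items is fixed, the total demand is polynomially bounded, and $\rho$ is bounded. Then the problem has a PTAS with arbitrary holding costs and additional setup costs $sc_{it}$ for producing item $i$ in period $t$.*

*Proof.* For fixed setups and integer capacities, production is a minimum-cost flow problem and has an integer optimum. Add the vector of inventories to each node of the network above. There are polynomially many such vectors, so a shortest-path computation replaces Proposition 2. □

## 6. Conclusion

For identical machines with maintenance costs of bounded ratio, near-optimal planning needs only logarithmically many bits of maintenance history. The shape of the degradation function plays no role beyond monotonicity. With joint setups and ranked holding costs, this gives a PTAS that never exceeds a capacity.

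Three cases remain open here: item-specific setups for an unbounded number of items, degradation driven by production, and a PTAS for unbounded $\rho$. In the last case, Proposition 1 rules out a polynomial network covering all plans, but it does not rule out other algorithms.

## Appendix A. Proof of Lemma 3

The idea is that an index near many cells with large $\Delta$ usually lies inside a fixed fraction of them, and (6) then pays for all of them. We mark cells only where this fails.

**Boxes.** Let $H=2^\nu$, where $\nu$ is the least even integer with $H\ge12(h+1)$. Then $H=O(h)$ and $H\equiv1\pmod3$. A *box* of type $\xi\in\{0,1/3\}$ and length $L$ is an interval $((j+\xi)L,(j+1+\xi)L]$ with $j\in\mathbb Z$. It splits into $H$ boxes of the same type, called its *children*.

Let $Q$ be a cell with $\Delta(Q)>0$, and put $L=H|Q|/2\ge3|Q^+|$. Endpoints of boxes of length $L$ and different types are at least $L/3$ apart. Hence some box $B(Q)$ of length $L$ contains $Q^+$. Its children have length $|Q|/2$, so one of them lies inside $Q$.

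Divide these cells into *groups* according to the type of $B(Q)$, the residue of $\log|Q|$ modulo $\nu$, and the integer $k\ge0$ such that
$$\lambda2^{-k-1}<\Delta(Q)\le\lambda2^{-k}.$$
There are at most $2\nu$ groups for each $k$.

Fix a group, and consider only the boxes $B(Q)$ of its cells. Two distinct such boxes are disjoint, or one lies in a child of the other. The cells with $B(Q)=B$ are disjoint subsets of $B$, and there are at most $H$ of them. For each box $B$, choose one of these cells and a child of $B$ inside it. Call this child *dark*.

**Heights.** Give height $e(B)=1$ to the maximal boxes of the group. If $B'$ is maximal among the boxes of the group strictly inside $B$, put
$$e(B')=\begin{cases}e(B)+1-2H&\text{if }B'\text{ lies in the dark child of }B,\\ e(B)+1&\text{otherwise.}\end{cases}$$
Let $\varphi=1+1/(2H)$, so that $\varphi^{2H}\ge2$. Summing over these maximal boxes $B'$ gives
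$$\sum_{B'}|B'|\varphi^{e(B')}\le|B|\varphi^{e(B)}\,\varphi\Big(1-\frac1H+\frac1{2H}\Big)\le|B|\varphi^{e(B)}.$$
All boxes meet $(0,N]$ and have length at most $HN/2$, so the maximal boxes have total length at most $(H+1)N$. By induction, every family of pairwise disjoint boxes of the group satisfies
$$\sum_B|B|\varphi^{e(B)}\le\varphi(H+1)N\le2HN.\tag{A.1}$$

Call a box a *peak* if its height exceeds that of every box of the group strictly containing it. Peaks of equal height are disjoint. By (A.1), the peaks of height $e$ have total length at most $2HN\varphi^{-e}$.

**Marks.** Let $e_0\ge1$ be an integer to be chosen. Put $\mu(Q)=e^2$ if $B(Q)$ is a peak of height $e>e_0+k$ in the group of $Q$. Put $\mu(Q)=1$ for all other cells. Then
$$\sum_{\mu(Q)\ge2}\mu(Q)|Q|\le2\nu\sum_{k\ge0}\ \sum_{e>e_0+k}2HNe^2\varphi^{-e}\le4\nu HN\sum_{e>e_0}e^32^{-e/(2H)}.$$
The last sum is $O(H^42^{-e_0/(4H)})$. So (7) holds for some $e_0=O(H\log(H/\eta))$.

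**Proof of (8).** Fix an index $n$ and a group. If $n\in Q^+$, then $n\in B(Q)$. The boxes of the group containing $n$ form a chain $B_1\supset\dots\supset B_p$, which we may assume non-empty.

Let $c$ be the number of cells of the group containing $n$. If $B_{i+1}$ lies in the dark child of $B_i$, then the cell chosen for $B_i$ contains $n$. This happens for at most $c$ values of $i$, so $e(B_p)\ge p-2Hc$.

Heights along the chain start at 1 and increase by at most 1 at each step. The peaks of the chain therefore have heights exactly $1,\dots,E$, for some $E\ge e(B_p)$. It follows that at most $2Hc$ boxes of the chain are not peaks. Since $\sum_{e\ge2}e^{-2}<1$, the group contributes at most
$$H\lambda2^{-k}\,(2Hc+e_0+k+1)$$
to the left side of (8).

Every cell of the group has $\lambda2^{-k}<2\Delta(Q)$. By (6), the quantities $\lambda2^{-k}c$ thus sum to at most $2\lambda$ over all groups. Also, $\sum_{k\ge0}2^{-k}(e_0+k+1)=2e_0+4$. The total is at most
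$$4H^2\lambda+2\nu H\lambda(2e_0+4)=O\big(\lambda h^2\log h\,\log(h/\eta)\big).\qquad\square$$

## Appendix B. Proof of Proposition 1

Split the horizon into $k$ consecutive zones of length $L=T/k$, and let $mc_t=4^j$ in zone $j$. For each choice of one period $t_j$ per zone, consider the plan $z$ with $4^{k-j}$ operations in period $t_j$. There are $L^k$ such plans, each of cost $k4^k$.

Take a covering path of cost at most $\frac54k4^k$, with $\zeta_t$ as in Lemma 2. Then $\zeta_t\ge R_t(t)\ge z_t$, and the surplus $\zeta-z$ costs at most $k4^k/4$. Let $S_j$ be the total surplus in zones $j,\dots,k$. Summing a geometric series gives
$$\sum_j4^jS_j\le\frac43\cdot\frac{k4^k}4=\frac{k4^k}3.$$
Hence $S_j>\frac234^{k-j}$ for at most $k/2$ zones. For every other zone, (5) gives
$$R_T(t_j+1)\le\sum_{i>j}4^{k-i}+S_j<4^{k-j}\le R_T(t_j),$$
so $R_T$ determines $t_j$.

One final record can therefore serve at most $2^kL^{k/2}$ of the plans. Consequently $|\mathcal R_T|\ge(L/4)^{k/2}$. □

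## Appendix C. Proof of Proposition 2

We combine an interval decomposition, as in [3, 9], with the usual trimming of costs.

**An exchange property.** Fix an optimal path. Among its optimal production plans with zero final inventory, choose one minimizing $\sum_{i,t}(m-i)q_{it}$. Then
$$x_{jt}>0\ \Longrightarrow\ q_{i,t-1}=0\quad\text{for all }i<j.\tag{C.1}$$
Indeed, suppose that $x_{jt}>0$ and $q_{i,t-1}>0$, and let $t'<t$ be the last earlier period in which $i$ is produced. Move a small amount of $i$ from $t'$ to $t$, and the same amount of $j$ from $t$ to $t'$. The plan stays feasible, its cost does not increase, and the secondary objective decreases. This is a contradiction.

**Pieces.** Let $\sigma$ and $\sigma'$ be nodes in layers $a$ and $b$, with $1\le a\le b$. Write $c(\sigma)$ for the capacity of $\sigma$. A *piece* of type $(j,\sigma,\sigma')$ consists of a path from $\sigma$ to $\sigma'$ and a production plan for items $1,\dots,j$ on $[a,b]$, with zero initial and final inventory. The plan respects all capacities, except that item $j$ may cause an overflow in period $a$. The *load* of the piece is its total production in period $a$.

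For $j=0$ we store a shortest path, with load zero. For $j\ge1$ and $a<t\le b+1$, we combine

- a left piece of type $(j-1,\sigma,\pi)$ on $[a,t-1]$, with load at most $c(\sigma)$;
- if $t\le b$, an arc $(\pi,\pi')$ and a right piece of type $(j,\pi',\sigma')$ on $[t,b]$.

If $t=b+1$, we require $\pi=\sigma'$ and put $o=0$. Otherwise, let $o\ge0$ be the overflow of the right piece in period $t$, and move $o$ units of item $j$ from period $t$ to period $a$. In both cases, also produce $d_j[a,t-1]$ in period $a$.

The result is a piece of type $(j,\sigma,\sigma')$. Its load is the left load plus $d_j[a,t-1]+o$. Its cost is the cost of its components plus
$$\sum_{u=a}^{t-1}hc_{ju}\big(d_j[u+1,t-1]+o\big).$$

Process the types in increasing order of $j+b-a$, and form all combinations of stored pieces. Let $\delta=\varepsilon/(2(m+T))$. For each type, keep one piece of minimum load among those of cost zero, and one in each cost range $[(1+\delta)^k,(1+\delta)^{k+1})$. After scaling, costs are integers of polynomial bit length, so the running time is polynomial.

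**Accuracy.** Consider the optimal solution chosen above. Call $(j,a,b)$ *closed* if $q_{i,a-1}=0$ for all $i<j$ and $q_{ib}=0$ for all $i\le j$. For a closed triple, let
$$F=\sum_{i\le j}x_{ia}+q_{j,a-1},$$
with $F=0$ if $j=0$. Let $K$ be the cost of the optimal path between layers $a$ and $b$, plus the holding cost of items $1,\dots,j$ on $[a,b]$.

We claim that some stored piece for items $1,\dots,j$, with the same end nodes as this subpath, has load at most $F$ and cost at most $(1+\delta)^{j+b-a}K$. This is clear for $j=0$.

For $j\ge1$, let $t$ be the first period in $(a,b]$ with $x_{jt}>0$, or $t=b+1$ if there is none. By (C.1), the triple $(j-1,a,t-1)$ is closed. Its value of $F$ is $\sum_{i<j}x_{ia}$, which is within the capacity of period $a$. If $t\le b$, the triple $(j,t,b)$ is also closed, and its value of $F$ exceeds the capacity of period $t$ by at most $q_{j,t-1}$.

The pieces given by induction can therefore be combined, with $o\le q_{j,t-1}$. Item $j$ is not produced strictly between $a$ and $t$, so
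$$x_{ja}+q_{j,a-1}=d_j[a,t-1]+q_{j,t-1},\qquad q_{ju}=d_j[u+1,t-1]+q_{j,t-1}\quad(a\le u<t).$$
The combined piece thus has load at most $F$ and cost at most $(1+\delta)^{j+b-a-1}K$. Trimming loses one more factor $1+\delta$, which proves the claim.

Finally, $(m,1,T)$ is closed, and its value of $F$ is within the capacity of period 1. Among the stored pieces for all items on $[1,T]$ that have no overflow, we return the cheapest, counting the arc from the source. Its cost is within a factor $(1+\delta)^{m+T}\le1+\varepsilon$ of the optimum. □

## References

[1] E.-H. Aghezzaf and N. M. Najid. Integrated production planning and preventive maintenance in deteriorating production systems. *Information Sciences*, 178(17):3382–3392, 2008.

[2] S. Anily, M. Tzur, and L. A. Wolsey. Multi-item lot-sizing with joint set-up costs. *Mathematical Programming*, 119:79–94, 2009.

[3] P. Baptiste. Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. In *SODA*, pages 364–367, 2006.

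[4] M. A. Bender, D. P. Bunde, V. J. Leung, S. McCauley, and C. A. Phillips. Efficient scheduling to minimize calibrations. In *SPAA*, pages 280–287, 2013.

[5] L. Chen, Y. Gao, M. Li, G. Lin, and K. Wang. Revisit the scheduling problem with calibrations. In *ISAAC*, LIPIcs 322, pages 20:1–20:15, 2024.

[6] E. Cohen and M. J. Strauss. Maintaining time-decaying stream aggregates. *Journal of Algorithms*, 59(1):19–36, 2006.

[7] H. Dansou, M. Gruson, F. Lamothe, and J. Legavre. An integrated lot sizing and maintenance planning problem for a single machine. Report CIRRELT-2025-11, 2025.

[8] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6):1794–1813, 2002.

[9] G. Even, R. Levi, D. Rawitz, B. Schieber, S. Shahar, and M. Sviridenko. Algorithms for capacitated rectangle stabbing and lot sizing with joint set-up costs. *ACM Transactions on Algorithms*, 4(3), 2008.

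[10] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33(2):461–474, 2008.

[11] S. Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *SODA*, 2017. arXiv:1610.02056.

[12] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

[13] T. Mei. BMO is the intersection of two translates of dyadic BMO. *Comptes Rendus Mathématique*, 336(12):1003–1006, 2003.

[14] F. Shamsaei and M. Van Vyve. Solving integrated production and condition-based maintenance planning problems by MIP modeling. *Flexible Services and Manufacturing Journal*, 29:184–202, 2017.

[15] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26(2):339–357, 2001.
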